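# WHY DOES THE LINEAR TERM SET THE NOISE? A SHORT PROOF OF THE SAMPLING LAW FOR ECHO-STATE READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ridge readout of an echo-state network, fitted to one trajectory, can serve as a representation of that trajectory. A recent paper shows that a difference between two processes in moments of order $2k+2$ reaches this readout at order $\lambda^{2k+1}$ in the input scale $\lambda$. Its main theorem gives a Gaussian limit and a sharp classification bound for trajectories of length $L\asymp\lambda^{-4k}$. We give a shorter, self-contained proof of both results. Centring the fit at the exact population readout turns its error into a single average of residuals. One covariance bound reduces this average to its linear part, in a way that does not involve $k$. Higher orders are then needed only in the population, where a one-step induction produces them. The same proof replaces the hypothesis of bounded innovations by finite moments of all orders.

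## 1 INTRODUCTION

Learning in the model space compares time series through the predictors fitted to them (Chen et al., 2014). When the predictor is the readout of an echo-state network (Jaeger, 2001), two processes can be told apart once the gap between their population readouts exceeds the error of one fit. Anonymous (2027), which we call *the source*, determines both quantities at small input scale. Its Theorem 3 gives the gap. Its Theorem 4, the main result, gives the limit law of the fit and the smallest error available to a classifier of bounded complexity.

The proof in the source, which is the only one we know, expands the reservoir state twice. The stationary state is differentiated to every order in $\lambda$ as a map into $L^p$. The state along a finite trajectory is then expanded path by path, and every coefficient up to order $2k+1$ needs a dependence estimate before the delta method can be applied.

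We remove the second expansion and obtain the first without differentiating the state. The error of the fit is exactly an average of residuals times an inverse matrix. The nonlinear part of a normalized residual is small, and it forgets the past at the contraction rate of the reservoir. These two facts make its average negligible, so there is no need to split it into orders. We keep the numbers 3 and 4 for the two theorems, and we assume no result of the source.

**Contributions.**

- *Orders by substitution* (§3). Substituting an expansion of the state into the recurrence improves it by two orders. This proves Theorem 3(a), and the analyticity of one operator inverse gives Theorem 3(b).
- *Noise without higher orders* (§4). The fit has the fluctuations of its linear term whenever $L\to\infty$ and $\lambda\to0$, at any relative rate (Proposition 5). Adding the gap of Theorem 3 gives Theorem 4.
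- *Unbounded innovations* (§4, §5). The estimates use only moments of the input, so Theorem 4 extends to Gaussian and Laplace innovations with no extra step.

## 2 The representation and its residuals

Fix $W\in\mathbb R^{n\times n}$, input weights $w\in\mathbb R^n$, a ridge $\gamma>0$ and a span $s\ge0$. The input $(x_t)_{t\in\mathbb Z}$ is scalar, centred and strictly stationary, with finite moments of all orders. The reservoir follows

$$h_t=\tanh(Wh_{t-1}+\lambda wx_t).\tag{1}$$

We work throughout under the contraction hypothesis of the source.

**Assumption 1** (Contraction). *$W^\top DW\preceq q^2D$ for some diagonal $D\succ0$ and some $q\in(0,1)$.*

In the norm $|v|_D=(v^\top Dv)^{1/2}$, the matrix $W$ contracts by $q$, and $\tanh$ is 1-Lipschitz because $D$ is diagonal. Each step of (1) therefore contracts by $q$.

We write $\|X\|_p$ for the $L^p$ norm of the Euclidean length of $X$. The notation $X=O(\varepsilon)$ means that $\|X\|_p\le C_p\,\varepsilon$ for every finite $p$, with $C_p$ independent of the time $t$, the depth $j$, the length $L$ and $\lambda\in(0,1]$. Such bounds multiply by Hölder's inequality and add, also in series, by Minkowski's inequality.

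The state *restarted at depth $j$* is obtained by running (1) from zero on the last $j$ inputs:

$$h_t^{[0]}=0,\qquad h_t^{[j]}=\tanh\big(Wh_{t-1}^{[j-1]}+\lambda wx_t\big).$$

**Lemma 1** (Restarting). *Equation (1) has exactly one solution $(h_t)_{t\in\mathbb Z}$. It is a fixed function of $(x_t,x_{t-1},\dots)$, and*

$$h_t-h_t^{[j]}=O(\lambda q^j)\qquad(j\ge0).\tag{2}$$

*In particular $h_t$ and $h_t^{[j]}$ are $O(\lambda)$.*

*Proof.* Contraction gives $|h_t^{[j+1]}-h_t^{[j]}|_D\le q^j|\tanh(\lambda wx_{t-j})|_D$. Since $\tanh$ is bounded, $h_t^{[j]}$ converges on every path, and the limit solves (1). Since $|\tanh u|\le|u|$, summing the increments gives (2). Any solution $h'$ takes values in $[-1,1]^n$, so $|h'_t-h_t^{[j]}|_D\le q^j|h'_{t-j}|_D\to0$. □

From now on $h_t$ denotes this stationary state. A reservoir started from zero at time $0$ has state $h_t^{[t]}$. On a window $I_s$ of $L$ consecutive positive times, the fitted and population readouts are

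$$\hat W=\hat M(\hat\Sigma+\gamma I)^{-1},\qquad \hat M=\frac1L\sum_{t\in I_s}x_{t+s}h_t^{[t]\top},\qquad\hat\Sigma=\frac1L\sum_{t\in I_s}h_t^{[t]}h_t^{[t]\top},$$

$$\bar W=M(\Sigma+\gamma I)^{-1},\qquad M=\mathbb E[x_{t+s}h_t^\top],\qquad\Sigma=\mathbb E[h_th_t^\top].$$

By Lemma 1, $M$ and $\bar W$ are $O(\lambda)$, while $\Sigma$ and $\hat\Sigma$ are $O(\lambda^2)$. We identify rows with vectors of $\mathbb R^n$, and $\Delta$ denotes the value in class 1 minus the value in class 2.

**Lemma 2** (Residual identity). *Let $Y_t=\lambda^{-1}(x_{t+s}-\bar Wh_t)h_t^\top$, and define $Y_t^{[j]}$ in the same way from $h_t^{[j]}$. Then*

$$(\hat W-\bar W)(\hat\Sigma+\gamma I)=\frac\lambda L\sum_{t\in I_s}\big(Y_t^{[t]}-\mathbb EY_t\big).\tag{3}$$

*Proof.* The left side is $(\hat M-\bar W\hat\Sigma)-\gamma\bar W$, and $\gamma\bar W=M-\bar W\Sigma=\lambda\,\mathbb EY_t$. □

## 3 Graded orders

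The first step of the expansion already shows the method. Let $z_t=Wh_{t-1}+\lambda wx_t$ and $\psi(u)=\tanh u-u$. Then (1) reads $h_t=Wh_{t-1}+\lambda wx_t+\psi(z_t)$. Since $W^jh_{t-j}\to0$, iterating gives

$$h_t=\lambda h_t^{(1)}+\sum_{j\ge0}W^j\psi(z_{t-j}),\qquad h_t^{(1)}:=\sum_{j\ge0}W^jw\,x_{t-j}.\tag{4}$$

The function $\psi$ starts at the cube, so $z_t=O(\lambda)$ yields $h_t=\lambda h_t^{(1)}+O(\lambda^3)$. Substituting this back into (4) determines $h_t$ up to $O(\lambda^5)$, and so on. Let $\tau_r$ be the Taylor coefficient of $u^r$ in $\tanh u$.

**Theorem 3** (Graded orders). *Let $P_1$ and $P_2$ be input laws as in §2 whose joint moments agree up to order $2k$.*

(a) Orders. *For each input law and each $K\ge0$,*

$$M=\sum_{j=0}^K\lambda^{2j+1}M^{(2j+1)}+O(\lambda^{2K+3}),$$

*with $M^{(2j+1)}$ linear in the joint moments of order $2j+2$. Moreover $\Delta\Sigma=O(\lambda^{2k+2})$ and*

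$$\Delta\bar W=\gamma^{-1}\lambda^{2k+1}\delta_k+O(\lambda^{2k+3}),\qquad\delta_k:=\Delta M^{(2k+1)}.\tag{5}$$

(b) Visibility. *The vector $\delta_k$ is defined whenever the spectral radius $\rho(W)$ is below one. Put $c_k(s)=\Delta\,\mathrm{cum}(x_{t+s},x_t,\dots,x_t)$, with $x_t$ repeated $2k+1$ times. For $W=0$ we have $(\delta_k)_i=\tau_{2k+1}c_k(s)w_i^{2k+1}$. Suppose that $c_k(s)\neq0$. Then $\delta_k\ne0$ for Lebesgue-almost every $(W,w)$ with $\rho(W)<1$. For fixed orthogonal $Q$ and $w\neq0$, also $\delta_k\neq0$ at $W=\rho Q$ for all but countably many $\rho\in(0,1)$.*

Proof in Appendix A.

The theorem describes the population only. We use it to place the centres of the two classes, and no sample version of it is needed.

## 4 Sampling law

Suppose now that each class is a *moving average* $x_t=\sum_{j=0}^m\vartheta_je_{t-j}$ of iid centred innovations with finite moments of all orders. This includes the bounded innovations of the source. The linear statistic and its long-run covariance are

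$$\hat M_1=\frac1L\sum_{t\in I_s}Z_t,\qquad Z_t:=x_{t+s}h_t^{(1)\top},\qquad V_1:=\lim_{L\to\infty}L\,\mathrm{Cov}(\hat M_1).$$

A set belongs to $\mathcal A_{H,\nu}$ if it is a Boolean combination of at most $H$ sets $\{p>0\}$, where each $p$ is a polynomial of degree at most $\nu$.

**Theorem 4** (Sampling law and lower bound). *Take two moving averages whose joint moments agree up to order $2k$, where $k\ge1$. Suppose that $\delta_k\neq0$ and that they have the same $V_1\succ0$. (For $k\ge2$ their matrices $V_1$ are necessarily equal.) Let $L\to\infty$ and $\lambda\to0$ so that $\lambda^{4k}L\to\zeta\in[0,\infty)$.*

(a) Local limit. *Put $\langle\hat W\rangle_L=\frac12(\mathbb E_1\hat W+\mathbb E_2\hat W)$. With the upper sign in class 1 and the lower sign in class 2,*

$$X_L:=\frac{\sqrt L}\lambda\big(\hat W-\langle\hat W\rangle_L\big)\ \Rightarrow\ \mathcal N\big(\pm\tfrac12\sqrt\zeta\,\gamma^{-1}\delta_k,\ \gamma^{-2}V_1\big).$$

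(b) Lower bound. *Fix $H$ and $\nu$, and let the classes be equally likely. Let a classifier of $\hat W$ be trained independently of the test sequence, and let its region for one of the classes be convex or belong to $\mathcal A_{H,\nu}$. Uniformly over such classifiers, the test error is at least*

$$\Phi\big(-\tfrac12\sqrt{\zeta\kappa_k}\big)-o(1),\qquad\kappa_k:=\delta_k^\top V_1^{-1}\delta_k,$$

*where $\Phi$ is the standard normal distribution function. The error of linear discriminant analysis (LDA) with the population parameters converges to $\Phi(-\frac12\sqrt{\zeta\kappa_k})$.*

Proof in Appendix C.

The probabilistic content of part (a) is a statement about a single process, in which $k$ does not appear.

**Proposition 5** (The noise is linear). *For a moving average the limit $V_1$ exists. If $L\to\infty$ and $\lambda\to0$ at any relative rate, then*

$$U_L:=\frac{\sqrt L}\lambda(\hat W-\bar W)\ \Rightarrow\ \mathcal N(0,\gamma^{-2}V_1),\qquad\mathbb EU_L\to0,\qquad\mathrm{Cov}\,U_L\to\gamma^{-2}V_1.$$

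Proof in Appendix B.

The residual in (3) satisfies $Y_t-Z_t=O(\lambda^2)$. This bound alone is not enough, since $\lambda^2\sqrt L$ need not tend to zero. However, (3) subtracts the exact mean, so only the variance of the difference matters. The contraction makes that variance of order at most $\lambda^2/L$ after averaging.

## 5 Comparison of the two proofs

Table 1 lists what replaces each step of the source. The second row explains the wider hypothesis, since the pathwise expansion relies on bounded input.

Table 1: The steps of the two proofs. Numbers in the middle column refer to the source.

| Step | Source | This paper |
|---|---|---|
| Stationary expansion | $L^p$ derivatives of every order, with Faà di Bruno's formula (Lemma C.6) | Substitution in (4) |
| Expansion of the fit | Pathwise, to order $2k+1$ (Proposition D.2, Appendix D.6) | Not needed |
| From moments to the fit | Delta method with bias estimates | The identity (3) |
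| Dependence | Estimates for each coefficient, and the theorem of Wu (2005) | One covariance bound, and the finitely dependent limit theorem |
| Genericity | Complexification, contour bounds and Weierstrass' theorem | Analyticity of an inverse |
| Convex regions | The theorem of Ranga Rao (1962) | A direct bound along each axis |
| Polynomial regions | Compactness (Lemma D.10) | The same idea, one polynomial at a time |

Beyond elementary analysis and probability, the appendices use three classical facts.

- **(F1)** If $(\xi_t)$ is a strictly stationary, finitely dependent, centred and square-integrable sequence of random vectors, then $L^{-1/2}\sum_{t=1}^L\xi_t\Rightarrow\mathcal N(0,V)$, where $V$ is the limit of the covariances of these sums (Brockwell & Davis, 1991, Theorem 6.4.2, with the Cramér–Wold device).
- **(F2)** Random vectors that converge in law have copies on one probability space that converge almost surely (Skorokhod's representation, see van der Vaart, 1998, Theorem 2.19).
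- **(F3)** A real-analytic function on a connected open subset of $\mathbb R^d$ is either identically zero or non-zero almost everywhere (Mityagin, 2015).

## 6 Related work

The two theorems are due to Anonymous (2027), and several of our steps come from that paper. These are the restart construction, the recursion for the coefficients, the passage from $\Delta M$ to $\Delta\bar W$, the use of analyticity and of the value at $W=0$ for genericity, and the compactness argument for polynomials. Identity (4) is the split of its Appendix E.1. There it supplies control variates, whereas here it drives the induction. The algebra of summable kernels in Appendix A is that of Volterra series (Boyd et al., 1984), and Grigoryeva & Ortega (2019) construct such series for reservoirs with deterministic input.

The probabilistic tools are also known. Identity (3) is standard for ridge regression, for example in Smale & Zhou (2007). Approximation by finitely dependent sequences goes back to Ibragimov (1962) and Billingsley (1968, §21), and our covariance estimate is the one in the proof of Lemma 4.1 of Hörmann & Kokoszka (2010). Uniform convergence over convex sets is due to Ranga Rao (1962), and its connection with thin boundary layers to Billingsley & Topsøe (1967). Hart et al. (2021) study the convergence of ridge readouts for a fixed reservoir. Our contribution is to apply the covariance estimate to the whole nonlinear remainder, uniformly in $\lambda$, and to replace the differentiation of the state by substitution.

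## 7 Limitations

As in the source, the input is scalar, the reservoir and the ridge are fixed, and the sampling law concerns moving averages of finite order. Constants depend on the reservoir and on $\gamma$. The lower bound has no explicit rate, and $H$ and $\nu$ may not grow with $L$.

## 8 Conclusion

The sampling law combines two facts that can be proved separately. The population readouts differ at order $\lambda^{2k+1}$, and each fit fluctuates around its own population readout at order $\lambda/\sqrt L$. The first follows by iterating the recurrence, and the second from the normal equations and the contraction.

## AI use statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## References

Anonymous. What does a fitted model represent? Graded orders and sampling cost in echo-state model spaces. Under review at ICLR, 2027.

Patrick Billingsley. *Convergence of Probability Measures*. Wiley, 1968.

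Patrick Billingsley and Flemming Topsøe. Uniformity in weak convergence. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 7:1–16, 1967.

Stephen Boyd, Leon O. Chua, and Charles A. Desoer. Analytical foundations of Volterra series. *IMA Journal of Mathematical Control and Information*, 1(3):243–282, 1984.

Peter J. Brockwell and Richard A. Davis. *Time Series: Theory and Methods*. Springer, 2nd edition, 1991.

Huanhuan Chen, Peter Tiňo, Ali Rodan, and Xin Yao. Learning in the model space for cognitive fault diagnosis. *IEEE Transactions on Neural Networks and Learning Systems*, 25(1):124–136, 2014.

Lyudmila Grigoryeva and Juan-Pablo Ortega. Differentiable reservoir computing. arXiv:1902.06094, 2019.

Allen G. Hart, James L. Hook, and Jonathan H. P. Dawes. Echo state networks trained by Tikhonov least squares are $L^2(\mu)$ approximators of ergodic dynamical systems. *Physica D*, 421:132882, 2021.

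Siegfried Hörmann and Piotr Kokoszka. Weakly dependent functional data. *The Annals of Statistics*, 38(3):1845–1884, 2010.

Ildar A. Ibragimov. Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7(4):349–382, 1962.

Herbert Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

Boris S. Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.

R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *The Annals of Mathematical Statistics*, 33(2):659–680, 1962.

Steve Smale and Ding-Xuan Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26(2):153–172, 2007.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Wei Biao Wu. Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102(40):14150–14154, 2005.

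---

**Guide to the appendix.** Appendix A proves Theorem 3, and Appendix B proves Proposition 5. Appendix C combines them into Theorem 4.

## A Proof of Theorem 3 (Graded orders)

### A.1 The expansion of the state

With $\mathbb N=\{0,1,\dots\}$, call a process a *form of degree $r$* if

$$v_t=\sum_{i\in\mathbb N^r}G(i)\,x_{t-i_1}\cdots x_{t-i_r},\qquad G\in\ell^1(\mathbb N^r;\mathbb R^n),$$

where the kernel $G$ depends neither on $\lambda$ nor on the input law. Hölder's inequality gives $v_t=O(1)$. The entrywise product of forms adds their degrees, and it is a bounded bilinear map on kernels.

The lag $(Bv)_t=v_{t-1}$ is an isometry on kernels and commutes with $W$. If $\rho(W)<1$, then $\sum_j\|W^j\|<\infty$, so

$$\mathcal R:=\sum_{j\ge0}W^jB^j=(I-WB)^{-1}$$

is a bounded operator on the kernels of each degree. The same series maps any process that is $O(\varepsilon)$ to a process that is $O(\varepsilon)$.

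Write $[\lambda^r]$ for the coefficient of $\lambda^r$ in a formal power series, and suppress the time index. Starting from $h^{(1)}=\mathcal R(wx)$, define

$$\tilde z_K=\lambda wx+\sum_{0\le j<K}\lambda^{2j+1}WBh^{(2j+1)}\quad(K\ge0),\qquad h^{(2K+1)}=\mathcal R\,[\lambda^{2K+1}]\psi(\tilde z_K)\quad(K\ge1).\tag{A.1}$$

By induction $h^{(2K+1)}$ is a form of degree $2K+1$. This definition requires only $\rho(W)<1$.

**Lemma A.1** (Expansion). *Under Assumption 1, for every $K\ge0$,*

$$h=\sum_{0\le j<K}\lambda^{2j+1}h^{(2j+1)}+O(\lambda^{2K+1}).$$

*Idea.* At arguments of size $\lambda$, the function $\psi$ multiplies errors by $\lambda^2$.

*Proof.* The case $K=0$ is Lemma 1. Assume the claim for $K$. Then $z-\tilde z_K=O(\lambda^{2K+1})$, and both $z$ and $\tilde z_K$ are $O(\lambda)$. Factoring the difference of entrywise powers gives $z^r-\tilde z_K^r=O(\lambda^{2K+3})$ for each $r\ge3$.

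Let $\psi_K$ be the Taylor polynomial of $\psi$ of degree $2K+1$. It contains only odd powers $r\ge3$. Since $\psi$ is odd and its derivative of order $2K+3$ is bounded, $|\psi(u)-\psi_K(u)|\le C|u|^{2K+3}$ on all of $\mathbb R$. Hence

$$\psi(z)=\psi_K(\tilde z_K)+O(\lambda^{2K+3})=\sum_{j=1}^K\lambda^{2j+1}[\lambda^{2j+1}]\psi(\tilde z_K)+O(\lambda^{2K+3}).$$

In the $j$-th term we may replace $\tilde z_K$ by $\tilde z_j$. Indeed their difference is divisible by $\lambda^{2j+1}$, so $\psi(\tilde z_K)-\psi(\tilde z_j)$ is divisible by $\lambda^{2j+3}$. Substituting into (4), which reads $h=\lambda h^{(1)}+\mathcal R\psi(z)$, gives the claim for $K+1$. □

### A.2 Proof of the theorem

*Proof.* (a) Multiply the expansion by $x_{t+s}$ and take expectations. This gives the expansion of $M$ with $M^{(2j+1)}=\mathbb E[x_{t+s}h_t^{(2j+1)\top}]$, an absolutely convergent linear combination of moments of order $2j+2$. The terms with $j<k$ agree in the two classes, so $\Delta M=\lambda^{2k+1}\delta_k+O(\lambda^{2k+3})$.

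Likewise $\Sigma$ has an expansion in even powers of $\lambda$, and its coefficient of $\lambda^{2j}$ is linear in the moments of order $2j$. Thus $\Delta\Sigma=O(\lambda^{2k+2})$. Subtracting the equations $\bar W_y(\Sigma_y+\gamma I)=M_y$ of the classes $y=1,2$ gives

$$\Delta\bar W\,(\Sigma_1+\gamma I)=\Delta M-\bar W_2\,\Delta\Sigma=\lambda^{2k+1}\delta_k+O(\lambda^{2k+3}).$$

Since $(\Sigma_1+\gamma I)^{-1}=\gamma^{-1}I+O(\lambda^2)$, this proves (5).

(b) At $W=0$, (A.1) gives $(\delta_k)_i=\tau_{2k+1}w_i^{2k+1}\Delta\mathbb E[x_{t+s}x_t^{2k+1}]$. This moment differs from the corresponding cumulant by a linear combination of products of moments, indexed by the partitions of its $2k+2$ arguments into at least two blocks. If a block has size $2k+1$, the other block contributes the mean, which is zero. All remaining products agree in the two classes. Hence $\Delta\mathbb E[x_{t+s}x_t^{2k+1}]=c_k(s)$.

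Also $\tau_{2k+1}\ne0$. Up to sign it is an odd Taylor coefficient of $\tan$, and these are positive by induction from $\tan'=1+\tan^2$.

The set $\Omega=\{(W,w):\rho(W)<1\}$ is open and star-shaped, hence connected. Inversion of bounded operators is analytic by the Neumann series, so $\mathcal R=(I-WB)^{-1}$ is real-analytic on $\Omega$ as an operator on each kernel space. By (A.1), the kernel of $h^{(2k+1)}$ is built from $w$, $WB$ and $\mathcal R$ by finitely many sums and bounded multilinear operations. Each entry of $\delta_k$ is a fixed bounded linear functional of this kernel, and is therefore real-analytic on $\Omega$.

If $c_k(s)\neq0$ and $w_i\neq0$, the entry $(\delta_k)_i$ is non-zero at $(0,w)$. By (F3) it is non-zero almost everywhere on $\Omega$. Along $(\rho Q,w)$ it is an analytic function of $\rho\in(-1,1)$ that is non-zero at $0$, so its zeros are isolated and thus countable. □

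## B Proof of Proposition 5 (The noise is linear)

### B.1 A covariance bound

Let the input be a moving average of order $m$. Call a vector process $\xi_t=f(x_{t+s},x_{t+s-1},\dots)$ *$b$-approximable* if there are processes $\xi_t^{[j]}=f_j(x_{t+s},\dots,x_{t-j+1})$ with

$$\xi_t^{[0]}=0,\qquad\|\xi_t-\xi_t^{[j]}\|_2\le bq^j\quad(j\ge0).$$

Write $S_L(\xi)=L^{-1/2}\sum_{t\in I_s}(\xi_t-\mathbb E\xi_t)$.

**Lemma B.1** (Approximable processes). *Let $\xi$ be $b$-approximable.*

(i) *For every $L$, $\|S_L(\xi)\|_2^2\le C\,b\,\|\xi_0\|_2$, with $C=2\big(m+s+(1-q)^{-1}\big)$.*

(ii) *For fixed $\xi$, the limit $V=\lim_L\mathrm{Cov}\,S_L(\xi)$ exists and $S_L(\xi)\Rightarrow\mathcal N(0,V)$.*

*Proof.* (i) For a lag $\ell\ge0$, let $j=\max(\ell-m-s,0)$. Then $\xi_\ell^{[j]}$ is either zero or a function of the innovations after time $s$, so it is independent of $\xi_0$. By the Cauchy–Schwarz inequality,

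$$\big|\mathbb E\langle\xi_0-\mathbb E\xi_0,\ \xi_\ell\rangle\big|=\big|\mathbb E\langle\xi_0-\mathbb E\xi_0,\ \xi_\ell-\xi_\ell^{[j]}\rangle\big|\le\|\xi_0\|_2\,bq^j.$$

By stationarity, $\|S_L(\xi)\|_2^2$ is at most twice the sum of these bounds over $\ell\ge0$.

(ii) The process $\xi-\xi^{[J]}$ is $b$-approximable, with approximants $\xi^{[j]}-\xi^{[\min(j,J)]}$. Part (i) gives

$$\sup_L\|S_L(\xi)-S_L(\xi^{[J]})\|_2^2\le Cb^2q^J.$$

Also $\sup_L\|S_L(\xi)\|_2<\infty$ by (i). As $J\to\infty$, the covariance and the characteristic function of $S_L(\xi^{[J]})$ therefore converge to those of $S_L(\xi)$, uniformly in $L$. For fixed $J$, the process $\xi^{[J]}$ is finitely dependent, so by (F1) they converge as $L\to\infty$ to those of some $\mathcal N(0,V_J)$. Uniformity allows the two limits to be exchanged, which proves the claim with $V=\lim_JV_J$. □

### B.2 Proof of the proposition

*Idea.* The difference $Y-Z$ tends to zero with $\lambda$, while its constant $b$ stays bounded. Lemma B.1(i) then removes it from (3).

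*Proof.* Define $Z_t^{[j]}$ by keeping the first $j$ terms of $h_t^{(1)}$, so that $Z_t-Z_t^{[j]}=O(q^j)$. The process $Z$ does not depend on $\lambda$. By Lemma B.1(ii), $V_1=\lim_L\mathrm{Cov}\,S_L(Z)$ exists and $S_L(Z)\Rightarrow\mathcal N(0,V_1)$.

Since $\bar W=O(\lambda)$, Lemma 1 and the case $K=1$ of Lemma A.1 give

$$Y_t-Y_t^{[j]}=O(q^j),\qquad Y_t-Z_t=x_{t+s}\big(\lambda^{-1}h_t-h_t^{(1)}\big)^\top-\lambda^{-1}\bar Wh_th_t^\top=O(\lambda^2).$$

Thus $Y-Z$ is $b$-approximable with $b$ independent of $\lambda$, and Lemma B.1(i) gives $\|S_L(Y-Z)\|_2\le C\lambda$. The first estimate, at $j=t$, also gives $\sum_{t\in I_s}(Y_t^{[t]}-Y_t)=O(1)$. Multiplying (3) by $\sqrt L/\lambda$, we obtain

$$U_L(\hat\Sigma+\gamma I)=S_L(Z)+r_L,\qquad\|r_L\|_2\le C(\lambda+L^{-1/2}).$$

The matrix $\hat R=(\hat\Sigma+\gamma I)^{-1}$ has operator norm at most $\gamma^{-1}$. It tends to $\gamma^{-1}I$ in probability, because $\hat\Sigma=O(\lambda^2)$. The variables $|S_L(Z)|^2$ are uniformly integrable, since they converge in law and their means converge to the mean of the limit. Hence

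$$U_L-\gamma^{-1}S_L(Z)=r_L\hat R+S_L(Z)(\hat R-\gamma^{-1}I)\ \to\ 0\quad\text{in }L^2.$$

So $U_L$ has the same limiting law, mean and covariance as $\gamma^{-1}S_L(Z)$. □

## C Proof of Theorem 4 (Sampling law and lower bound)

### C.1 Uniformity over decision regions

**Lemma C.1** (Uniform convergence). *Let $X_L\Rightarrow X$, where $X$ is a non-degenerate Gaussian vector in $\mathbb R^n$. Then $\mathbb P(X_L\in A)-\mathbb P(X\in A)\to0$ uniformly over convex Borel sets $A$ and over $A\in\mathcal A_{H,\nu}$.*

*Proof.* By (F2) we may assume that $X_L\to X$ almost surely. Say that a set *separates* if it contains exactly one of $X_L$ and $X$. It suffices to show, for any sequence $A_L$ from one of the two families, that $\pi_L:=\mathbb P(A_L\text{ separates})\to0$.

*Convex sets.* Given the other coordinates, each coordinate of $X$ has a density bounded by a constant $c$. Let $\sigma$ be the segment $[-\varepsilon,\varepsilon]$ on one coordinate axis. For convex $A$, the sets $A+\sigma$ and $\{u:u+\sigma\subset A\}$ are convex, and so Lebesgue measurable. On each line parallel to that axis, $A$ is an interval, and each of the two sets differs from it by length at most $2\varepsilon$. Either operation thus changes the probability by at most $2c\varepsilon$. Applying them along the $n$ axes in turn gives

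$$\mathbb P(X\in A^+\setminus A^-)\le4nc\varepsilon,\qquad A^+=A+[-\varepsilon,\varepsilon]^n,\quad A^-=\{u:u+[-\varepsilon,\varepsilon]^n\subset A\}.$$

If $A$ separates and $|X_L-X|_\infty\le\varepsilon$, then $X\in A^+\setminus A^-$. Hence $\limsup_L\pi_L\le4nc\varepsilon$ for every $\varepsilon>0$.

*Polynomial sets.* A Boolean combination separates only if one of its at most $H$ defining sets does. By the union bound we may take $A_L=\{p_L>0\}$, with $p_L\neq0$ scaled to have a unit coefficient vector. Every subsequence has a further subsequence along which $p_L\to p\neq0$. Along it, $p_L(X_L)$ and $p_L(X)$ both converge almost surely to $p(X)$, which is almost surely non-zero by (F3). Their signs eventually agree, so $\pi_L\to0$ along this subsequence, and hence along the whole sequence. □

### C.2 Proof of the theorem

*Proof.* The matrix $\mathrm{Cov}(\hat M_1)$ is determined by the joint moments of order at most four. The classes therefore have the same $V_1$ when $k\ge2$.

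(a) In each class, let $U_L$ be centred at the population readout of that class. Then

$$X_L=U_L\pm\frac{\sqrt L}{2\lambda}\Delta\bar W-\tfrac12\big(\mathbb E_1U_L+\mathbb E_2U_L\big).$$

By (5),

$$\frac{\sqrt L}{2\lambda}\Delta\bar W=\frac{\sqrt{\lambda^{4k}L}}{2\gamma}\big(\delta_k+O(\lambda^2)\big)\ \to\ \mu:=\tfrac12\sqrt\zeta\,\gamma^{-1}\delta_k.$$

Proposition 5 now gives $X_L\Rightarrow\mathcal N(\pm\mu,\Lambda)$ with $\Lambda=\gamma^{-2}V_1$. It also shows that the means and covariances converge.

(b) The map from $\hat W$ to $X_L$ is affine, invertible and the same in both classes, so it preserves both families of regions. Condition on the training data, and let $A$ be the set of values of $X_L$ assigned to class 1. Let $g_1$ and $g_2$ be the densities of $\mathcal N(\mu,\Lambda)$ and $\mathcal N(-\mu,\Lambda)$. By Lemma C.1, applied to $A$ or to its complement, the error is

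$$\frac12\int_{A^c}g_1+\frac12\int_Ag_2+o(1)\ \ge\ \frac12\int\min(g_1,g_2)-o(1).$$

The $o(1)$ is uniform in $A$, so the bound still holds after averaging over the training data.

If $\zeta=0$, then $g_1=g_2$, and every admissible rule, including LDA, has error $\frac12+o(1)$. If $\zeta>0$, the minimum is attained on $\{g_1>g_2\}=\{u:\mu^\top\Lambda^{-1}u>0\}$ and equals

$$\Phi\big(-\sqrt{\mu^\top\Lambda^{-1}\mu}\big)=\Phi\big(-\tfrac12\sqrt{\zeta\kappa_k}\big).$$

This half-space is LDA with the limiting parameters. If LDA uses instead the exact means and pooled covariance at length $L$, its region is $\{u:\beta_L^\top u>0\}$, because the two means of $X_L$ are opposite. Their convergence, together with that of the covariances, gives $\beta_L\to2\Lambda^{-1}\mu$. By Slutsky's lemma its error has the same limit. □
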